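\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{settings*}{Settings}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
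\newcommand{\by}{\mathbf{y}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\hbeta}{\hat{\boldsymbol{\beta}}}
\newcommand{\hgamma}{\hat{\boldsymbol{\gamma}}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}

\title{Two Gradient Steps in Linear-Width Networks:\\
A Short Proof and a Correction of the Spiked Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Moniri and Hassani (2026) expresses the first-layer weights of a linear-width
two-layer network, after two gradient steps of sizes $N^{\alpha_1}$ and $N^{\alpha_2}$ with
$\alpha_1,\alpha_2\in[0,1/2)$, as the initialization plus explicit rank-one terms. We give a short
proof of such an expansion, for reused and fresh batches at once. Given the data, the neurons are
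updated independently, so one Gaussian interpolation replaces the gradient by its conditional mean.
That mean has low rank because the activation is a polynomial, and the ordinary central limit theorem
identifies it. The calculation shows that the original formula is false in general: the threshold,
the scales and the left vectors are right, but the right vectors omit two contributions. We prove the
corrected formula under the full original hypotheses and with the same error bound. We also determine
exactly when the original formula holds, and our proof covers all those cases.
\end{abstract}

\section{Introduction}

A two-layer network $\bx\mapsto\ba^\top\sigma(\bW\bx)$, with $\bW\in\R^{N\times d}$, learns features
by moving $\bW$ away from its random initial value $\bW_0$. When the width $N$, the dimension $d$ and
the sample size $n$ are comparable, the start of this motion can be described by spiked random
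matrices. Ba et al.~\cite{BES22} showed that the first gradient is close to a matrix of rank one.
Moniri and Hassani~\cite{MH26} went on to the second step. For step-sizes $\eta_t\asymp N^{\alpha_t}$,
their main result \cite[Theorem~4]{MH26} asserts that
\begin{equation}\label{eq:original}
\bW_2=\bW_0+c_1\eta_1\ba_0\hbeta_1^\top
+\sum_{k=0}^{\Lambda}(k+1)c_{k+1}c_1^k\,\eta_2\eta_1^k\,\ba_0^{\odot(k+1)}\hbeta_{2;k}^\top+\bDelta_2,
\qquad\|\bDelta_2\|_\op=o_\PP(1).
\end{equation}
Here $c_1,\dots,c_L$ are the Hermite coefficients of $\sigma$, the vectors $\hbeta_1$ and
$\hbeta_{2;k}$ are the functions of the data given in \eqref{eq:betas}, and
\[
\Lambda:=\min\Big(L-1,\Big\lfloor\frac{\alpha_2}{1/2-\alpha_1}\Big\rfloor\Big).
\]

Their argument first writes $\bW_1$ as $\bW_0$ plus a spike plus an error $\bDelta_1$. It inserts this
into the second gradient, applies the addition formula for Hermite polynomials, and splits the
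resulting double sum into three parts. The unwanted parts are bounded through the norms of the matrices
$H_k(\bW_0\bX^\top)$, which in turn require a deviation inequality for matrices with heavy-tailed rows.
Along the way, in the term $\mathbf{T}_1$ in the proof of \cite[Theorem~3]{MH26}, the matrix
$\bW_0+\bDelta_1$ is replaced by $\bW_0$ inside $\sigma'$. This leaves two questions.
\begin{quote}
\emph{Can the expansion be obtained without expanding and bounding nonlinear random matrices term by
term? Does the error of the first step stay negligible after it passes through the second?}
\end{quote}
The answers are yes and no. In particular, \eqref{eq:original} cannot be proved in the generality in
which it is stated, and the theorem we prove in that generality is a corrected one.

\subsection{Contributions}
\begin{itemize}
\item We prove the expansion of $\bW_2$, with corrected right vectors, for all polynomial activations
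and teachers, all $\alpha_1,\alpha_2\in[0,1/2)$, and both batch settings (Theorem~\ref{thm:main}).

\item The proof has two lemmas. Lemma~\ref{lem:rows} and the chain rule control the whole matrix error
at once, and replace the Hermite decomposition and the matrix deviation inequality.
Lemma~\ref{lem:scalar} concerns scalars, and accounts for the effect of $\bDelta_1$. The only fact
about random matrices that we quote is the expected norm of a Gaussian matrix. The one-step result
comes out as a special case and needs no separate proof.

\item We give a counterexample to \eqref{eq:original} (Example~\ref{ex:counter}) and a necessary and
sufficient condition for it to hold (Proposition~\ref{prop:when}). Neither is needed for
Theorem~\ref{thm:main}.
\end{itemize}

\section{Prior Work}

\paragraph{One- and Two-Step Updated Models.}
The rank-one approximation of the first gradient is from \cite{BES22}, and step-sizes $N^\alpha$ with
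$\alpha<1/2$ were studied in \cite{MLHD23}. The two-step problem considered here, the form of the
expansion and the threshold $\Lambda$ are due to \cite{MH26}. We know of no other proof of that
expansion, and of no earlier correction.

\paragraph{The Two Omitted Effects.}
Both have been seen in other regimes. For networks of bounded width, Dandi et al.~\cite{DTA24} used
dynamical mean-field theory to show that reusing a sample adds a label-dependent, non-Gaussian term to
its preactivation. At the maximal step-size, the nonlinear part of the first gradient is known to
change the variance of the bulk of the weights \cite{CPD24,DPC24}.

\paragraph{Gaussian Techniques.}
The interpolation in Lemma~\ref{lem:rows} is the rotation argument of Maurey and Pisier \cite{Pis86}.
Viewing a feature matrix as a smooth image of Gaussian vectors is the approach of \cite{LLC18}; see
\cite[Lemma~2]{MDH26} for a related norm bound for Lipschitz-concentrated rows. In
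Lemma~\ref{lem:scalar}, the use of two independent copies to control a conditional law is classical
(e.g., \cite{DF84}). The rational dependence of Gaussian moments on the dimension is also well known,
and is the starting point of the polynomial method of \cite{CGTV24}.

\subsection{Notation}
Entrywise products and powers are written with $\odot$, the operator norm is $\|\cdot\|_\op$, and $DF$
is the Jacobian of a map $F$. A tilde, as in $\tilde O$ or $\tilde O_\PP$, hides a fixed power of
$\log N$. The symbols $\Ex_{\bw}$ and $\Ex_{\bW_0}$ integrate over the indicated variable only.
Throughout, $Z$ and $G$ are independent $\normal(0,1)$ variables.

\section{Problem Setting}

The model is that of \cite{MH26}. The $n$ samples are independent, with
\[
\bx_j\sim\normal(0,\bI_d),\qquad
y_j=\sum_{m=1}^M g_m(\bx_j^\top\vbeta_{\star,m})+\varepsilon_j,\qquad
\varepsilon_j\sim\normal(0,\sigma_\varepsilon^2),
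\]
where the $\vbeta_{\star,m}$ are orthonormal. The rows of $\bW_0$ are $\bw_i\sim\normal(0,\bI_d/d)$ and
the entries of $\ba_0$ are $a_i\sim\normal(0,1/N)$. All these Gaussian variables are independent.
Step $t\in\{1,2\}$ uses a set $B_t$ of $n_t=\xi_tn$ samples, stacked as $(\bX_t,\by_t)$.

\begin{settings*}
In the \textbf{reused batch} setting, $B_1=B_2=\{1,\dots,n\}$. In the \textbf{fresh batch} setting,
$B_1$ and $B_2$ partition $\{1,\dots,n\}$ in fixed proportions $\xi_1,\xi_2>0$.
\end{settings*}

Gradient descent on the correlation loss $1-n_t^{-1}|\by_t^\top\sigma(\bX_t\bW^\top)\ba_0|$ reads
\begin{equation}\label{eq:update}
\bW_t=\bW_{t-1}+\theta_t\bG_t,\qquad
\bG_t:=\frac1{n_t}\big[(\ba_0\by_t^\top)\odot\sigma'(\bW_{t-1}\bX_t^\top)\big]\bX_t,\qquad
\theta_t:=s_t\eta_t,
\end{equation}
where $s_t$ is the sign of the quantity inside the absolute value. The theorems and proofs of
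\cite{MH26} take $s_1=s_2=1$. We allow $s_1,s_2$ to be arbitrary random signs, which covers both
conventions, and we read \eqref{eq:original} with $\theta_t$ in place of $\eta_t$. The vectors in
\eqref{eq:original} are
\begin{equation}\label{eq:betas}
\hbeta_1:=\frac1{n_1}\sum_{j\in B_1}y_j\bx_j,\qquad
\hbeta_{2;k}:=\frac1{n_2}\sum_{j\in B_2}u_j^k\,y_j\bx_j,\qquad\text{where }u_j:=\bx_j^\top\hbeta_1 .
\end{equation}

\subsection{Conditions}\label{sec:conditions}

\begin{condition}
The sizes satisfy $d\asymp n\asymp N\to\infty$ and $d/n\to\phi$. The step-sizes satisfy
$\eta_t\asymp N^{\alpha_t}$ for fixed $\alpha_1,\alpha_2\in[0,1/2)$.
\end{condition}

\begin{condition}
The activation is $\sigma=\sum_{k=1}^Lc_kH_k$, where $H_k$ are the monic Hermite polynomials for
$\normal(0,1)$. The links $g_1,\dots,g_M$ are polynomials with $\Ex g_m(Z)=0$. These functions and
$\sigma_\varepsilon$ do not depend on $N$.
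\end{condition}

Thus $\Ex y_1=0$ and $\Ex\sigma^{(k)}(Z)=k!\,c_k$.

\section{Spectrum of the Weight Matrix}

Put $\psi:=\sigma'-c_1$, so that $\Ex\psi(Z)=0$, and define
\[
\phi_1:=\frac d{n_1},\qquad
\nu^2:=\phi_1\,\Ex[y_1^2]\,\Ex[\psi(Z)^2],\qquad
\kappa:=\begin{cases}\phi_1&\text{for a reused batch,}\\0&\text{for a fresh batch.}\end{cases}
\]
For $0\le k\le L-1$, we define a deterministic polynomial $P_k$ and a learned direction $\hgamma_k$ by
\begin{equation}\label{eq:gamma}
\begin{split}
P_k(u,y)&:=\frac1{k!}\,\Ex\Big[\sigma^{(k+1)}(Z)\,\big(c_1u+\kappa y\,\psi(Z)+\nu G\big)^k\Big],\\
\hgamma_k&:=\frac1{n_2}\sum_{j\in B_2}P_k(u_j,y_j)\,y_j\bx_j .
\end{split}
\end{equation}
The three summands in the $k$-th power describe how the first step moves the preactivation of a
sample. The first comes from the spike. The other two come from the nonlinear part of the gradient,
through the sample itself and through all the other samples, respectively.

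We begin with the gradient. The following is the counterpart of \cite[Theorem~3]{MH26}.

\begin{theorem}\label{thm:gradient}
Under the conditions of Section~\ref{sec:conditions}, and more generally for any
$0\le\eta_1=O(\sqrt N)$, in both batch settings,
\[
\Big\|\bG_2-\sum_{k=0}^{L-1}\theta_1^k\,\ba_0^{\odot(k+1)}\hgamma_k^\top\Big\|_\op
=\tilde O_\PP(N^{-1/2}).
\]
\end{theorem}

Multiplying by the step-size and dropping the vanishing terms gives the main result.

\begin{theorem}\label{thm:main}
Under the conditions of Section~\ref{sec:conditions}, in both batch settings,
\[
\bW_2=\bW_0+c_1\theta_1\ba_0\hbeta_1^\top
+\sum_{k=0}^{\Lambda}\theta_2\theta_1^k\,\ba_0^{\odot(k+1)}\hgamma_k^\top+\bDelta_2,
\qquad\|\bDelta_2\|_\op=o_\PP(1).
\]
\end{theorem}

\section{Analysis of the Learned Directions}

We now compare Theorem~\ref{thm:main} with \eqref{eq:original}. Separate the monomial $u^k$ from the
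rest of $P_k$:
\[
P_k(u,y)=(k+1)c_{k+1}c_1^k\,u^k+Q_k(u,y).
\]
This monomial contributes $(k+1)c_{k+1}c_1^k\hbeta_{2;k}$ to $\hgamma_k$, which is exactly the vector in
\eqref{eq:original}. Discarding $Q_k$ amounts to setting $\kappa=\nu=0$ in \eqref{eq:gamma}, and this
can change the answer at leading order.

\begin{example}\label{ex:counter}
Let $\sigma=H_3$, $y_j=\bx_j^\top\vbeta_{\star,1}$ and $\alpha_1=\alpha_2=2/5$, so that $\Lambda=2$.
Since $c_1=0$, formula \eqref{eq:original} says that $\|\bW_2-\bW_0\|_\op\to0$, whatever the signs.
However, $\psi=3H_2$ gives $P_0=P_1=0$ and $P_2=54(\kappa^2y^2+\phi_1)$. Hence
$\vbeta_{\star,1}^\top\hgamma_2=54(3\kappa^2+\phi_1)+o_\PP(1)$. As
$\|\ba_0^{\odot3}\|_2=\Theta_\PP(N^{-1})$, Theorem~\ref{thm:main} shows that in both settings
\[
\|\bW_2-\bW_0\|_\op=\Theta_\PP(\eta_2\eta_1^2/N)=\Theta_\PP(N^{1/5}).
\]
\end{example}

The reason is that the average slope of a neuron with this activation is
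$\Ex_{\bx}\sigma'(\bx^\top\bw)=3(\|\bw\|_2^2-1)$. The first step creates no spike, but it adds about
$\nu^2\eta_1^2a_i^2$ to $\|\bw_i\|_2^2$. The second step amplifies the resulting slope.

\begin{proposition}\label{prop:when}
Assume the conditions of Section~\ref{sec:conditions} and $\Ex y_1^2>0$. Then \eqref{eq:original} holds
if and only if $Q_k$ is the zero polynomial for every $k\le\Lambda$.
\end{proposition}

From \eqref{eq:gamma} we have $Q_0=0$, $Q_1=\kappa y\,\Ex[\psi(Z)\psi'(Z)]$ and $Q_2(0,0)=3c_3\nu^2$.
This gives the following picture.
\begin{itemize}
\item If $\alpha_1+\alpha_2<1/2$, then $\Lambda=0$ and \eqref{eq:original} holds.
\item If $\Lambda=1$, it holds for fresh batches. For reused batches it holds exactly when
$\Ex[\psi(Z)\psi'(Z)]=0$, as is the case for odd or quadratic $\sigma$.
\item If $\Lambda\ge2$ and $c_3\ne0$, it fails in both settings.
\end{itemize}

\section{Conclusion}
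The bulk-plus-spikes description of \cite{MH26} follows from the conditional independence of the
neurons and a bound on one Jacobian. Its low-rank terms are the Taylor coefficients of the average
update of a single neuron. Taking this average at the exact first iterate shortens the proof and
supplies the terms missing from the original formula.

\appendix

\section{Useful Lemmas}

We quote two textbook facts. First, a $p\times q$ matrix of independent $\normal(0,1)$ entries has
expected operator norm at most $\sqrt p+\sqrt q$ \cite[Theorem~7.3.1]{Ver18}. Second, a polynomial $S$
of degree at most $r$ in Gaussian variables satisfies $\|S\|_{L^p}\le(p-1)^{r/2}\|S\|_{L^2}$ for
$p\ge2$ \cite[Chapter~5]{Jan97}.

Call a random variable \emph{tame} if it is a polynomial of degree $O(1)$ in the Gaussian variables of
the problem and has second moment $O(1)$, uniformly in $N$ and in any sample or neuron indices. By the
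second fact, each moment of a tame variable is bounded, so sums and products of boundedly many tame
variables are tame. Integrating out some of the Gaussian variables also preserves tameness. Taking
$p=\log N$ shows that the largest absolute value among $O(N^2)$ tame variables has $L^2$ norm
$\tilde O(1)$. The variables $y_j$, $\bx_j^\top\bw_i$, $\sqrt N a_i$, and $\bx_l^\top\bx_j/\sqrt{n_1}$
for $l\ne j$ are tame.

\begin{lemma}\label{lem:rows}
Let $F_1,\dots,F_N:\R^d\to\R^d$ be deterministic polynomial maps, and let $F(\bW_0)$ be the matrix with
rows $F_i(\bw_i)$. With $K:=\max_i\|DF_i(\bw_i)\|_\op$,
\[
\Ex\|F(\bW_0)-\Ex F(\bW_0)\|_\op\le\frac\pi2\big(1+\sqrt{N/d}\big)\,\Ex K .
\]
\end{lemma}

\begin{proof}
Let $\bW'$ be an independent copy of $\bW_0$, with rows $\bw_i'$. Put $\bJ_i=DF_i(\bw_i)$, and let
$\mathbf{Y}$ be the matrix with rows $\bJ_i\bw_i'$. At each point of the path
$\bW_0\sin\omega+\bW'\cos\omega$, $0\le\omega\le\pi/2$, the position and velocity have the joint law
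of $(\bW_0,\bW')$. Jensen's inequality and integration along this path give
\[
\Ex\|F(\bW_0)-\Ex F(\bW_0)\|_\op\le\Ex\|F(\bW_0)-F(\bW')\|_\op\le\frac\pi2\,\Ex\|\mathbf{Y}\|_\op .
\]
Given $\bW_0$, the rows of $\mathbf{Y}$ are independent centered Gaussians with covariances
$\bJ_i\bJ_i^\top/d$. Add to them independent centered Gaussians with covariances
$(K^2\bI-\bJ_i\bJ_i^\top)/d$. The result has the conditional law of $K\bW'$, and by Jensen's
inequality its expected norm is no smaller. So
$\Ex\|\mathbf{Y}\|_\op\le\Ex K\cdot\Ex\|\bW'\|_\op\le(1+\sqrt{N/d})\,\Ex K$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Fix $j\in B_2$ and let $\bw\sim\normal(0,\bI_d/d)$ be independent of the data. For a fixed polynomial
$h$, set
\[
U:=\bx_j^\top\bw,\qquad
V_h:=\frac1{n_1}\sum_{l\in B_1\setminus\{j\}}y_l\,h(\bx_l^\top\bw)\,\bx_l^\top\bx_j,\qquad V:=V_\psi .
\]
\begin{enumerate}
\item[(a)] $V_h$ is tame.
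\item[(b)] For fixed integers $p,q\ge0$, the variable
$\sqrt N\big(\Ex_{\bw}[U^pV^q]-\Ex[Z^p(\nu G)^q]\big)$ is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bw'$ be an independent copy of $\bw$, and mark with a prime the variables built from it. Write
$\Ex_\circ$ for expectation given $(\bx_j,\bw,\bw')$. We have $V_h=n_1^{-1/2}\sum_l\zeta_l$, where the
variables $\zeta_l=y_lh(\bx_l^\top\bw)\,\bx_l^\top\bx_j/\sqrt{n_1}$ are tame and conditionally i.i.d.
Gaussian integration by parts in $\bx_l$ gives
\begin{equation}\label{eq:stein}
\sqrt{n_1}\,\Ex_\circ\zeta_l
=U\,\Ex_\circ\big[y_lh'(\bx_l^\top\bw)\big]
+\sum_{m=1}^M(\bx_j^\top\vbeta_{\star,m})\,
\Ex_\circ\big[g_m'(\bx_l^\top\vbeta_{\star,m})\,h(\bx_l^\top\bw)\big].
\end{equation}
Hence the conditional mean of $V_h$ is tame. Its conditional variance is at most
$\Ex_\circ\zeta_l^2$, and (a) follows.

For (b), take $h=\psi$ and put $\mu=\Ex[Z^p(\nu G)^q]$. We must show that
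\[
R(d,n_1):=\Ex\big(\Ex_{\bw}[U^pV^q]-\mu\big)^2=\Ex\big[(U^pV^q-\mu)\big((U')^p(V')^q-\mu\big)\big]
\]
is $O(1/N)$. We first show that $R$ tends to zero, and then that this forces the rate.

\emph{The limit.} Let $d,n_1\to\infty$ with $\phi_1=d/n_1$ equal to any fixed positive rational. The
Gram matrix of $\bw,\bw',\bx_j/\sqrt d,\vbeta_{\star,1},\dots,\vbeta_{\star,M}$ tends to the identity in
probability. The conditional moments of the projections of $\bx_l$ on these vectors are polynomials in
that matrix, so they tend to the moments of independent standard normals. Since
$\Ex y_l=\Ex\psi(Z)=0$, the right side of \eqref{eq:stein} tends to zero in probability. For the same
reason, in probability,
\[
\Ex_\circ\zeta_l^2\to\nu^2,\qquad
\Ex_\circ\zeta_l\zeta_l'\to\phi_1\Ex[y_1^2]\,(\Ex\psi(Z))^2=0,
\]
and $\Ex_\circ\zeta_l^4$ has a finite limit. By Lyapunov's central limit theorem, the conditional law
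of $(V,V')$ tends in probability to $\normal(0,\nu^2\bI_2)$. The pair $(U,U')$ is determined by the
conditioning and converges in law to $\normal(0,\bI_2)$. Thus $(U,V)$ and $(U',V')$ converge jointly to
two independent copies of $(Z,\nu G)$. By (a) the moments converge too, so $R\to0$.

\emph{The rate.} We claim that $R$ is a Laurent polynomial in $d$ and $n_1$. Rotate so that the
$\vbeta_{\star,m}$ are the first $M$ coordinate vectors, and expand a mixed moment of $U,V,U',V'$ as a
sum over sample and coordinate indices. Apart from a fixed power of $n_1$, a monomial of total degree
$e$ in $(\bw,\bw')$ contributes zero if $e$ is odd, and a constant times $d^{-e/2}$ if $e$ is even. The
constant depends only on which indices coincide and which coordinate indices equal $1,\dots,M$. There
are finitely many such patterns, and the number of index choices with a given pattern is a polynomial
in $d$ and $n_1$. As $\mu$ is a polynomial in $d/n_1$, the claim follows.

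We may therefore write $R=\sum_{r\in\mathbb Z}n_1^rR_r(\phi_1)$, a finite sum in which each $R_r$ is a
Laurent polynomial. Since $R\to0$ at every positive rational $\phi_1$, each $R_r$ with $r\ge0$ vanishes
at all these points, and so is zero. Thus $R=O(1/n_1)$ whenever $d\asymp n_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gradient}}

\begin{proof}
The error for a random sign $s_1$ is at most the larger of the errors for $s_1=1$ and $s_1=-1$. So we
may take $\theta_1$ deterministic, and then $\tau_i:=\theta_1a_i$ is tame. Define
\[
f_t(\bw):=\frac1{n_t}\sum_{j\in B_t}\sigma'(\bx_j^\top\bw)\,y_j\bx_j,\qquad
F_i(\bw):=f_2\big(\bw+\tau_if_1(\bw)\big).
\]
By \eqref{eq:update}, the rows of $\bW_1$ are $\bw_i^+:=\bw_i+\tau_if_1(\bw_i)$, and
$\bG_2=\diag(\ba_0)F(\bW_0)$. The maps $F_i$ depend only on the data and on $\ba_0$.

For $j\in B_2$, put $\kappa_j:=\mathbf 1\{j\in B_1\}\|\bx_j\|_2^2/n_1$, and note that
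$\sqrt N(\kappa_j-\kappa)$ is tame. Write $\sigma'=c_1+\psi$ and separate sample $j$ from the others.
In the notation of Lemma~\ref{lem:scalar}, with $V_1$ corresponding to $h\equiv1$,
\begin{equation}\label{eq:shift}
\bx_j^\top f_1(\bw)=c_1u_j+\kappa_jy_j\psi(U)+V,\qquad u_j=\kappa_jy_j+V_1 .
\end{equation}
So $u_j$ and $\bx_j^\top\bw_i^+$ are tame by Lemma~\ref{lem:scalar}(a).

\paragraph{The Fluctuation.} By the chain rule,
\[
DF_i(\bw_i)=Df_2(\bw_i^+)\big(\bI+\tau_iDf_1(\bw_i)\big),\qquad
Df_t(\bw)=\frac1{n_t}\bX_t^\top\diag\big(\by_t\odot\sigma''(\bX_t\bw)\big)\bX_t .
\]
Let $A:=\max_t\|\bX_t\|_\op^2/n_t=O_\PP(1)$. Let $T$ be the largest absolute value among the tame
variables $y_j\sigma''(\bx_j^\top\bw_i^+)$ and $\tau_iy_l\sigma''(\bx_l^\top\bw_i)$, for $i\le N$,
$j\in B_2$ and $l\in B_1$. Then $\Ex T^2=\tilde O(1)$ and $K\le AT(1+AT)$. As $A$ does not involve
$\bW_0$, we get $\Ex_{\bW_0}K=\tilde O_\PP(1)$. Lemma~\ref{lem:rows} and Markov's inequality, applied
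given the data and $\ba_0$, now yield
\begin{equation}\label{eq:fluct}
\|\bG_2-\Ex_{\bW_0}\bG_2\|_\op\le\|\ba_0\|_\infty\,\|F(\bW_0)-\Ex_{\bW_0}F(\bW_0)\|_\op
=\tilde O_\PP(N^{-1/2}).
\end{equation}

\paragraph{The Mean.} By Taylor's formula and \eqref{eq:shift}, for every real $\tau$,
\[
\sigma'\big(\bx_j^\top(\bw+\tau f_1(\bw))\big)
=\sum_{k=0}^{L-1}\frac{\tau^k}{k!}\,\sigma^{(k+1)}(U)\,\big(c_1u_j+\kappa_jy_j\psi(U)+V\big)^k .
\]
The coefficient of $\tau^k$ is a fixed polynomial in $U,V$ and in the tame variables
$u_j,y_j,\kappa_j$, and the last three do not involve $\bw$. Take $\Ex_{\bw}$, apply
Lemma~\ref{lem:scalar}(b) to each monomial $U^pV^q$, and replace $\kappa_j$ by $\kappa$. The coefficient
becomes $P_k(u_j,y_j)+e_{jk}/\sqrt N$ with $e_{jk}$ tame. Summing over $j$ gives
\begin{equation}\label{eq:mean}
\Ex_{\bW_0}\bG_2=\sum_{k=0}^{L-1}\theta_1^k\,\ba_0^{\odot(k+1)}\Big(\hgamma_k+\frac{\br_k}{\sqrt N}\Big)^{\!\top},
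\qquad\br_k:=\frac1{n_2}\sum_{j\in B_2}e_{jk}\,y_j\bx_j .
\end{equation}

\paragraph{Putting Everything Together.}
Both $\hgamma_k$ and $\br_k$ have the form $\bX_2^\top\bv/n_2$, where $\bv$ has tame entries and hence
norm $O_\PP(\sqrt N)$. Using this, and the law of large numbers for $\ba_0$, we have
\begin{equation}\label{eq:sizes}
\|\hgamma_k\|_2+\|\br_k\|_2=O_\PP(1),\qquad\|\ba_0^{\odot(k+1)}\|_2=\Theta_\PP(N^{-k/2}).
\end{equation}
Since $\theta_1=O(\sqrt N)$, the vectors $\br_k$ contribute $O_\PP(N^{-1/2})$ in operator norm to
\eqref{eq:mean}. Together with \eqref{eq:fluct}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have $P_0=c_1$. So Theorem~\ref{thm:gradient}, applied with first step-size zero and both batches
equal to $B_1$, gives $\|\bG_1-c_1\ba_0\hbeta_1^\top\|_\op=\tilde O_\PP(N^{-1/2})$. Insert this and the
expansion of $\bG_2$ into $\bW_2=\bW_0+\theta_1\bG_1+\theta_2\bG_2$. The total error is
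$\tilde O_\PP((\eta_1+\eta_2)/\sqrt N)=o_\PP(1)$. By \eqref{eq:sizes}, the term
$\theta_2\theta_1^k\ba_0^{\odot(k+1)}\hgamma_k^\top$ has norm
$O_\PP(N^{\alpha_2-k(1/2-\alpha_1)})$, which is $o_\PP(1)$ for $\Lambda<k\le L-1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:when}}

\begin{proof}
Sufficiency is immediate from Theorem~\ref{thm:main}. For necessity, note that each coefficient of
$Q_k$ is a constant times a power of $\phi_1$, so its vanishing does not depend on $N$. Let
$k\le\Lambda$ be the least index with $Q_k\ne0$, and let $Q\ne0$ be the limit of $Q_k$. The low-rank
parts of the two expansions differ by
\[
\sum_{r=k}^\Lambda\theta_2\theta_1^r\,\ba_0^{\odot(r+1)}\vdelta_r^\top,\qquad
\vdelta_r:=\frac1{n_2}\sum_{j\in B_2}Q_r(u_j,y_j)\,y_j\bx_j .
\]
The $r$-th term has norm $\Theta_\PP(N^{\alpha_2-r(1/2-\alpha_1)})\,\|\vdelta_r\|_2$, and
$\|\vdelta_r\|_2=O_\PP(1)$ as in \eqref{eq:sizes}. The exponent is nonnegative at $r=k$ and strictly
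decreasing in $r$. It therefore suffices to bound $\|\vdelta_k\|_2$ below by a positive constant with
probability tending to one.

Take the $\vbeta_{\star,m}$ to be the first $M$ coordinate vectors, and split the matrix of all $n$
inputs accordingly as $[\bX_\parallel,\bX_\perp]$. Let $\by\in\R^n$ be the vector of all labels, let
$\bar{\by}$ agree with $\by$ on $B_1$ and vanish elsewhere, and let $\bPi$ be the projection onto
$\bar{\by}^\perp$. The last $d-M$ coordinates of $\hbeta_1$ form the vector
$\bb=\bX_\perp^\top\bar{\by}/n_1$. Since $\bX_\perp$ is independent of $(\bX_\parallel,\by)$, we have
$\|\bb\|_2^2=\phi_1\Ex y_1^2+o_\PP(1)$, and we may write
\[
\bX_\perp=\frac{n_1}{\|\bar{\by}\|_2^2}\,\bar{\by}\bb^\top+\bPi\bXi,\qquad\text{so that}\qquad
\bX_\perp\bb=(\phi_1+o_\PP(1))\,\bar{\by}+\bXi\bb ,
\]
where $\bXi$ is a standard Gaussian matrix independent of $(\bX_\parallel,\by,\bb)$. The first $M$
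coordinates of $\hbeta_1$ converge to constants. By the law of large numbers, the empirical moments of
$(u_j,y_j)_{j\in B_2}$ thus converge to those of a pair $(u,y)$, where $y$ has the law of $y_1$ and
$u$ contains a nondegenerate Gaussian summand independent of everything else. As $y$ is a nonconstant
polynomial in Gaussian variables, it has no atoms. Hence every nonzero polynomial in $(u,y)$ has
positive second moment.

Let $\bv\in\R^n$ have entries $y_jQ_k(u_j,y_j)$ on $B_2$ and zero elsewhere. It depends on $\bXi$ only
through $\bXi\bb$. So the component of $\bX_\perp^\top\bv$ orthogonal to $\bb$ has squared norm
$\|\bPi\bv\|_2^2$ times a $\chi^2_{d-M-1}$ variable, and
\[
\|\vdelta_k\|_2^2\ge(1+o_\PP(1))\,\frac d{n_2}\cdot\frac{\|\bPi\bv\|_2^2}{n_2}.
\]
The last factor tends to $\Ex[y^2Q(u,y)^2]$ for a fresh batch, and to
$\min_{c\in\R}\Ex[y^2(Q(u,y)-c)^2]$ for a reused batch. This limit is positive unless the batch is
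reused and $Q$ is a nonzero constant. In that case $\vdelta_k=Q_k\hbeta_1$, and the bound follows from
$\|\hbeta_1\|_2\ge\|\bb\|_2$.
\end{proof}

\end{document}
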